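# Optimal Large Deviations for Exact Tests of Symmetry about an Unknown Centre in $\mathbb R^d$ and for Similar Multinomial Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized test is exact, or similar, if its rejection probability is the same under every null distribution. Consider central symmetry in $\mathbb R^d$ about an unknown centre, with sizes $e^{-nr+o(n)}$ bounded away from one, $0\le r<\log 2$. We prove that one sequence of exact tests attains Hoeffding's optimal type II error exponent at every alternative, without regularity assumptions. There is also an exactly uniform randomized $p$-value with the optimal Bahadur slope.

The proof rests on a general result. For an arbitrary null hypothesis on a finite alphabet, we determine the exponents that exact tests can attain at alternatives of full support. They are governed by the complex Zariski closure of the hypothesis and can be much smaller than Hoeffding's. For symmetry, the three lines theorem rules out this loss.

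**Keywords:** Symmetry test, similar test, large deviations, Bahadur efficiency, Zariski closure.

**AMS Subject Classification:** 60F10, 62G10, 62F05.

## §1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent observations with a common law on $\mathbb R^d$. Let $\mathscr S$ be the set of all laws under which $X_1$ and $2\theta-X_1$ have the same distribution for some $\theta\in\mathbb R^d$. A test is a measurable function $\varphi_n(X_1,\ldots,X_n)\in[0,1]$, the probability of rejection. It is *exact of size $\alpha_n$* for a null hypothesis $\mathscr P$ if

$$\mathsf E_P\varphi_n=\alpha_n\qquad\text{for every }P\in\mathscr P. \tag{1.1}$$

These are the similar tests of Neyman and Pearson (1933).

Large deviations of symmetry statistics are the basis for comparing their efficiencies; see Nikitin (1995) and Berrahou and Louani (2006). For a kernel density estimator $f_n$ with bandwidth $a_n$, the large deviations of $\sup_x|f_n(x)-f_n(-x)|$ were obtained by He and Gao (2008) when $d=1$ and by Xu and Zhou (2015) for general $d$. That statistic requires a known centre, its null distribution depends on the unknown density, and its speed $na_n^d$ is $o(n)$. With a known centre, sign changes give exact tests. With an unknown centre, standard tests such as that of Randles et al. (1980) are distribution-free only asymptotically. We show that a test can have an unknown centre, exact size and optimal error exponents at the same time.

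This requires a large deviation theory of similar tests. Under the weaker constraint $\mathsf E_P\varphi_n\le\alpha_n$, the optimal exponents on finite alphabets are due to Hoeffding (1965), with versions for general spaces by Tusnády (1977) and Zeitouni and Gutman (1991). Wijsman (1958) and Linnik (1968) constructed similar tests in incomplete exponential families at a fixed sample size, the latter through ideals of holomorphic functions. Zhang, Ramdas and Wang (2024) studied exact $p$-values for hypotheses that are convex polytopes. To our knowledge, the optimal exponents under (1.1) have not been determined for general hypotheses or for $\mathscr S$.

Write $H(R|Q)$ for relative entropy. Hoeffding's exponent and Bahadur's bound for symmetry are

$$I_{\mathscr P}(r,Q)=\inf\{H(R|Q):\ H(R|P)\le r\text{ for some }P\in\mathscr P\},\qquad J(Q)=\inf_{P\in\mathscr S}H(Q|P).$$

We make the following assumption on the sizes. It allows a fixed size, in which case $r=0$.

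(A1) $0<\alpha_n\le\bar\alpha<1$ and $-n^{-1}\log\alpha_n\to r\in[0,\infty)$.

**Theorem 1.1** Let (A1) hold with $r<\log2$. There are translation invariant tests $\varphi_n$, exact of size $\alpha_n$ for $\mathscr S$ at every $n$, such that for every law $Q$ on $\mathbb R^d$,

$$\lim_{n\to\infty}\frac1n\log\mathsf E_Q(1-\varphi_n)=-I_{\mathscr S}(r,Q). \tag{1.2}$$

No sequence of tests with $\sup_{P\in\mathscr S}\mathsf E_P\varphi_n\le\alpha_n$ has a smaller lower limit at any $Q$.

For a fixed size and an alternative with density $q$, the exponent is $-\log\sup_\theta\int\sqrt{q(x)q(2\theta-x)}\,\mathrm dx$. Since $J\le\log2$, the power of every test of level $\alpha_n$ tends to zero when $r>\log2$.

**Corollary 1.1** There are randomized statistics $U_n$, uniform on $[0,1]$ for every $n$ and every $P\in\mathscr S$, such that $-n^{-1}\log U_n\to J(Q)$ almost surely under every law $Q$. This is the largest possible limit for a $p$-value.

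Now let the observations take values in $\{1,\ldots,m\}$. Let $\Delta$ be the simplex of probability vectors, $\Delta^\circ$ its strictly positive part, and $\mathscr P\subset\Delta$ any nonempty set. Define

$$V=\{z\in\mathbb C^m:\ h(z)=0\text{ for every homogeneous polynomial }h\text{ vanishing on }\mathscr P\},\qquad\overline{\mathscr P}=V\cap\Delta .$$

Put $\ell(z)=\sum_iz_i$ and $|z|=(|z_1|,\ldots,|z_m|)$. For $Q\in\Delta^\circ$, extend the Rényi divergence to complex vectors by setting

$$D_p(z|Q)=\frac1{p-1}\log\sum_i|z_i|^pQ_i^{1-p},\qquad C(Q)=\inf\{D_p(z|Q):\ p>1,\ z\in V,\ \ell(z)=1\}.$$

**Theorem 1.2** Let (A1) hold and $Q\in\Delta^\circ$. Every sequence of exact tests of size $\alpha_n$ for $\mathscr P$ satisfies

$$\liminf_{n\to\infty}\frac1n\log\mathsf E_Q(1-\varphi_n)\ge-\min\{I_{\overline{\mathscr P}}(r,Q),\,C(Q)\}. \tag{1.3}$$

Some such sequence, which may depend on $Q$, has the right side as its limit.

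The term $C(Q)$ matters even in simple problems. Take the values $-1,1,2$ and the hypothesis of zero mean. Then $\overline{\mathscr P}=\mathscr P$ and $(0,2,-1)\in V$. For $Q=(\varepsilon,\frac23(1-\varepsilon),\frac13(1-\varepsilon))$, letting $p\to\infty$ gives $C(Q)\le\log(3/(1-\varepsilon))$. In contrast, $I_{\mathscr P}(0,Q)\to\infty$ as $\varepsilon\to0$.

On the other hand, $D_p(z|Q)\ge\log t+H(|z|/t\,|\,Q)$ when $\ell(z)=1$, where $t=\ell(|z|)\ge1$. Hence $C(Q)>0$ whenever $Q\notin\overline{\mathscr P}$. The range of $r$ with a positive exponent therefore depends only on $\overline{\mathscr P}$, while the value of the exponent also depends on the other points of $V$.

We can also describe what one sequence of tests can achieve at all alternatives. Call $N:[0,\infty)^m\to[0,\infty)$ a *gauge* if it is continuous, nondecreasing in each variable, homogeneous of degree one and not identically zero, and $\log N(e^{x_1},\ldots,e^{x_m})$ is convex. Extend $H(R|w)=\sum_iR_i\log(R_i/w_i)$, and with it $I_{\overline{\mathscr P}}(r,w)$, to $w\in[0,\infty)^m$. Consider the condition

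(A2) $N$ is a gauge, $\exp\{-I_{\overline{\mathscr P}}(r,w)\}\le N(w)\le\ell(w)$ for all $w$, and

$$|\ell(z)|\le N(|z|)\qquad\text{for all }z\in V. \tag{1.4}$$

**Theorem 1.3** Let (A1) hold and let $\lambda:\Delta^\circ\to[0,\infty)$. There are exact tests of size $\alpha_n$ for $\mathscr P$ with

$$\limsup_{n\to\infty}\frac1n\log\mathsf E_Q(1-\varphi_n)\le-\lambda(Q)\qquad\text{for all }Q\in\Delta^\circ$$

if and only if some $N$ satisfying (A2) has $N\le e^{-\lambda}$ on $\Delta^\circ$.

These are existence results for randomized tests. The size is exact for every $n$, but the proofs give no rate of convergence for the exponents.

## §2. Large Deviations

Let $R^\theta$ be the image of a law $R$ under $x\mapsto2\theta-x$. Put $\bar R=(R+R^\theta)/2$ and $J_\theta(R)=H(R|\bar R)$. The function $J_\theta$ is convex and at most $\log2$, with equality when $R$ and $R^\theta$ are mutually singular. If $P=P^\theta$, then

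$$H(R|P)=J_\theta(R)+H(\bar R|P)\ge J_\theta(R). \tag{2.1}$$

We begin with Hoeffding's bound.

**Lemma 2.1** Let (A1) hold. Suppose that either $\mathscr P=\mathscr S$ and $r<\log 2$, or $\mathscr P\subset\Delta$ and $Q\in\Delta^\circ$. If $\mathsf E_P\varphi_n\le\alpha_n$ for all $P\in\mathscr P$, then

$$\liminf_{n\to\infty}\frac1n\log\mathsf E_Q(1-\varphi_n)\ge-I_{\mathscr P}(r,Q).$$

**Proof** A change of measure and the law of large numbers give Stein's bound: if $0\le\psi_n\le1$ and $\mathsf E_R\psi_n$ stays away from zero along a subsequence, then $\mathsf E_Q\psi_n\ge e^{-nH(R|Q)-o(n)}$ along it.

Take $R$ and $P\in\mathscr P$ with $H(R|P)\le r$ and $H(R|Q)<\infty$. If $r=0$, then $\mathsf E_R\varphi_n\le\bar\alpha$. If $H(R|P)<r$, Stein's bound for $(R,P)$ forces $\mathsf E_R\varphi_n\to0$. In both cases, Stein's bound for $(R,Q)$ shows that the lower limit is at least $-H(R|Q)$.

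If $H(R|P)=r>0$, we use $R_t=(1-t)R+tP'$ and let $t\downarrow0$. On a finite alphabet take $P'=P$. For $\mathscr S$, let $\theta$ be the centre of $P$. By (2.1), $R\wedge R^\theta\ne0$, and we take $P'$ to be its normalization. Then $H(P'|Q)<\infty$ and $H(R_t|\bar R_t)=J_\theta(R_t)\le(1-t)r$. In either setting the preceding paragraph applies to $R_t$, and $\limsup_{t\downarrow0}H(R_t|Q)\le H(R|Q)$ by convexity. □

Until the end of Proposition 2.1 the alphabet is finite, and distances are taken in the $\ell^1$ norm. Let $S(R)=-\sum_i R_i\log R_i$. Let $\Delta_n$ be the set of types of samples of size $n$; it has at most $(n+1)^m$ elements. For a function $g$ on $\Delta_n$, define the homogeneous polynomial

$$g[z]=\sum_{R\in\Delta_n}g(R)\binom n{nR}z^{nR},\qquad z\in\mathbb C^m .$$

Averaging a test over permutations makes it a function of the type, and then $\mathsf E_Q\varphi_n=\varphi_n[Q]$. Thus (1.1) is equivalent to

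$$\varphi_n[z]=\alpha_n\ell(z)^n\qquad\text{for all }z\in V. \tag{2.2}$$

We use the standard estimate (Dembo and Zeitouni, 1998, Section 2.1)

$$(n+1)^{-m}e^{-nH(R|w)}\le\binom n{nR}w^{nR}\le e^{-nH(R|w)},\qquad w\in[0,\infty)^m. \tag{2.3}$$

For a lower semicontinuous $b:\Delta\to(-\infty,\infty]$ that is not identically infinite, put

$$N_b(w)=\max_{R\in\Delta}\exp\{-H(R|w)-b(R)\}.$$

**Lemma 2.2** Each $N_b$ is a gauge. Every gauge $N$ equals $N_b$ for a unique lower semicontinuous $b$ with $b-S$ convex, namely

$$b(R)=\sup_{w>0}\{-H(R|w)-\log N(w)\}. \tag{2.4}$$

**Proof** Since $H$ is jointly lower semicontinuous, $N_b$ is upper semicontinuous. Any monotone homogeneous function is lower semicontinuous, because $w_k\to w$ implies $w_k\ge(1-\varepsilon)w$ eventually. The remaining properties of a gauge are clear.

Conversely, $u(x)=\log N(e^x)$ is finite, convex and monotone, and $u(x+t\mathbf 1)=u(x)+t$. Its Legendre transform $u^*$ is therefore infinite outside $\Delta$. Formula (2.4) reads $b=u^*+S$. The Fenchel–Moreau theorem gives uniqueness, and gives $N=N_b$ on positive vectors. Continuity extends the equality to the boundary. □

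The next lemma replaces a statistic whose polynomial is small on $V$ by a pointwise small statistic with the same null expectations. The extension estimate in its proof is known in arithmetic geometry (cf. Bost, 2004).

**Lemma 2.3** Let $\omega:\Delta\to\mathbb R$ be continuous with $\omega-S$ convex, and let $\varepsilon>0$. There is $A<\infty$ with the following property. For every $n$ and every real $g$ on $\Delta_n$ satisfying $|g[z]|\le N_\omega(|z|)^n$ on $V$, there is a real $\delta$ on $\Delta_n$ with

$$\delta[P]=g[P]\quad(P\in\mathscr P),\qquad|\delta(R)|\le Ae^{n\varepsilon}e^{-n\omega(R)}\quad(R\in\Delta_n).$$

**Proof** The set $\Omega=\{z:N_\omega(|z|)<1\}$ is a bounded, complete, logarithmically convex Reinhardt domain, and hence a domain of holomorphy. Put $Y=V\cap\Omega$. We use two classical facts (Gunning and Rossi, 1965, Chapters V and VIII). The holomorphic functions on the reduced analytic set $Y$ form a Fréchet space under uniform convergence on compact sets. By Cartan's Theorem B, each of them extends holomorphically to $\Omega$.

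The restriction map is therefore open. Consequently there is $A'$ such that every holomorphic function on $Y$ bounded by $1$ has an extension $F$ with $|F|\le A'$ on the compact set $\{N_\omega(|z|)\le e^{-\varepsilon/2}\}$. Apply this to $g[\cdot]$, and take the homogeneous part of degree $n$:

$$\delta[z]=\frac1{2\pi}\int_0^{2\pi}F(e^{\mathrm it}z)e^{-\mathrm int}\,\mathrm dt .$$

Since $V$ is a cone, $\delta[z]=g[z]$ on $V$. By homogeneity, $|\delta[z]|\le A'e^{n\varepsilon/2}N_\omega(|z|)^n$ on $\mathbb C^m$. Cauchy's inequality and (2.3) give, for every $w>0$,

$$|\delta(R)|\le A'(n+1)^me^{n\varepsilon/2}\exp\{n(H(R|w)+\log N_\omega(w))\}.$$

Take the infimum over $w$ using (2.4), and replace $\delta$ by its real part. □

To create the exponential margin that Lemma 2.3 needs, we add a little noise to the sample. The device resembles the blurring of Lami (2025); here it damps complex vectors. For $0<\rho<1/2$ let $T_{ik}=(1-\rho)\mathbf 1_{\{i=k\}}+\rho/m$. Let $Tg(R)$ be the expected value of $g$ after the letters of a sample of type $R$ pass independently through $T$. Then $(Tg)[z]=g[zT]$.

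**Lemma 2.4** Let $\omega$ be as in Lemma 2.3, and put

$$\omega^T(R)=\min_\Gamma\Big\{\sum_iR_iH(\Gamma_i|T_i)+\omega(R\Gamma)\Big\},$$

where $\Gamma$ runs over stochastic matrices with rows $\Gamma_i$. Then $\omega^T$ is continuous, $\omega^T-S$ is convex, and $N_{\omega^T}(w)=N_\omega(wT)$. Moreover, uniformly on $\Delta_n$,

$$T(e^{-n\omega})\ge e^{-n\omega^T-o(n)}. \tag{2.5}$$

**Proof** The expression in braces is jointly continuous, so $\omega^T$ is continuous. Put $\pi_{ik}=R_i\Gamma_{ik}$ and $R'=R\Gamma$. Subtracting $S(R)$ from that expression gives

$$[S(R')-S(\pi)]-\sum_{i,k}\pi_{ik}\log T_{ik}+(\omega-S)(R').$$

This is convex in $\pi$, because conditional entropy is concave. Its minimum over $\pi$ with first marginal $R$ is therefore convex in $R$.

Next,

$$H(R|w)+\sum_iR_iH(\Gamma_i|T_i)=\sum_{i,k}\pi_{ik}\log\frac{\pi_{ik}}{w_iT_{ik}}.$$

By the log-sum inequality, the minimum over $\pi$ with second marginal $R'$ is $H(R'|wT)$. This proves the identity between the gauges.

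Finally, let $L_n$ be the output type. Changing the channel from $T$ to $\Gamma$ and using Jensen's inequality, we get

$$\frac1n\log T(e^{-n\omega})(R)\ge-\mathsf E_\Gamma\,\omega(L_n)-\sum_iR_iH(\Gamma_i|T_i).$$

Since $\mathsf E_\Gamma\|L_n-R\Gamma\|_1\le\sqrt{m/n}$ and $\omega$ is uniformly continuous, (2.5) follows. □

**Proposition 2.1** Let (A1) and (A2) hold, and let $\varepsilon>0$. For all large $n$ there is an exact test of size $\alpha_n$ for $\mathscr P$ such that

$$\mathsf E_Q(1-\varphi_n)\le(N(Q)+\varepsilon)^n\qquad\text{for all }Q\in\Delta .$$

**Proof** *Step 1: the weight.* Write $N=N_b$ as in Lemma 2.2. By (A2) and (2.4), $b\ge0$, and $b(R)=0$ whenever $H(R|P)\le r$ for some $P\in\overline{\mathscr P}$. For $L>0$ put

$$\beta(R)=\min_{R'\in\Delta}\{(b-S)(R')+L\|R-R'\|_1\}+S(R)-\frac1L .$$

Then $\beta$ is continuous, $\beta-S$ is convex, $\beta<b$, and $\beta\uparrow b$ as $L\to\infty$. By compactness $N_{\beta_+}\downarrow N$ pointwise, and by Dini's theorem the convergence is uniform on $\Delta$. Fix $L$ with $N_{\beta_+}\le N+\varepsilon/4$ on $\Delta$, and put $F=\{\beta\ge0\}$.

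Let $\mathscr P_\eta$ be the closed $\eta$-neighbourhood of $\overline{\mathscr P}$ in $\Delta$, and let

$$G(R)=\min_{P\in\mathscr P_\eta}H(R|P).$$

This function is lower semicontinuous. It is also the infimum over the strictly positive $P\in\mathscr P_\eta$. Hence $G$ is continuous and $G+S$ is concave. We have $H>r$ on the compact set $F\times\overline{\mathscr P}$, so we can fix $\eta\in(0,1)$ such that $G>r$ on $F$. In particular $\mathscr P_\eta\cap F=\emptyset$. Set

$$\omega=\max\{r-G,\ \beta,\ 0\},\qquad M=N_\omega .$$

Then $\omega$ is continuous and $\omega-S$ is convex. Also $\omega=\beta$ on $F$ and $\omega=(r-G)_+$ outside $F$.

We claim that

$$M(w)>N(w)\qquad\text{for }w\in F. \tag{2.6}$$

Since $M(w)>0$, we may assume $N(w)>0$. Let $R$ attain the maximum in $N_b(w)$. If $R\in F$, then $\omega(R)=\beta(R)<b(R)$. Otherwise the segment from $R$ to $w$ contains a point $R'\ne R$ with $\beta(R')=0$. There $\omega(R')=0$ and $H(R'|w)<H(R|w)$. Both cases give (2.6).

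*Step 2: the noise level.* Suppose $z\in V$ and $\ell(|z|)=1$. If $|\ell(z)|=1$, then $z$ is a scalar multiple of $|z|$, so $|z|\in\overline{\mathscr P}$. By compactness there is $\kappa\in(0,1)$ such that $|\ell(z)|\ge1-\kappa$ implies $|z|\in\mathscr P_{\eta/4}$.

By uniform continuity and (2.6), we can fix $\rho\le\eta/8$ and $\gamma>0$ such that

$$N_{\beta_+}(QT)\le N(Q)+\varepsilon/2\qquad(Q\in\Delta) \tag{2.7}$$

and

$$N(w')\le e^{-\gamma}M(w'')\quad\text{if }w',w''\in\Delta\text{ lie within }6\rho\text{ of a common point of }F. \tag{2.8}$$

*Step 3: a nearly exact test.* Define

$$\psi_n(R)=\begin{cases}\min\{\alpha_ne^{nG(R)},\bar\alpha\},&R\notin F,\\ 1-(1-\bar\alpha)e^{-n\beta(R)},&R\in F.\end{cases}$$

For large $n$ we have $\alpha_n\le\psi_n\le\alpha_ne^{nG}$ everywhere. Uniformly in the type,

$$\min\{\psi_n,1-\psi_n\}\ge e^{-n\omega-o(n)},\qquad \psi_n\le e^{-n\omega+o(n)}\text{ outside }F,\qquad1-\psi_n\le e^{-n\omega}\text{ on }F. \tag{2.9}$$

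Let $g_n=T\psi_n-\alpha_n$. We prove that, for some $\gamma'>0$ and all large $n$,

$$|g_n[z]|\le e^{-n\gamma'}M(|z|T)^n\qquad(z\in V). \tag{2.10}$$

By homogeneity assume $\ell(|z|)=1$. Put $v=|zT|$ and $w=|z|T$. Then $w\in\Delta^\circ$, $v\le w$ and $g_n[z]=(\psi_n-\alpha_n)[zT]$.

First suppose $|\ell(z)|\ge1-\kappa$. Then $w\in\mathscr P_{\eta/2}$, so $M(w)\ge e^{-\omega(w)}=e^{-r}$. The function $\psi_n-\alpha_n$ vanishes on $\mathscr P_\eta$. For $R\notin\mathscr P_\eta$, Pinsker's inequality gives $H(R|w)\ge\eta^2/8$. Also $(1-\eta/4)w+(\eta/4)R\in\mathscr P_\eta$, so $G(R)\le(1-\eta/4)H(R|w)$ by convexity. Therefore

$$|g_n[z]|\le(\psi_n-\alpha_n)[w]\le(n+1)^m\alpha_ne^{-n\eta^3/32},$$

which gives (2.10) in this case.

Now suppose $|\ell(z)|<1-\kappa$. Then $v_i\le w_i-\rho\kappa/m$ for every $i$, so

$$M(v)\le(1-\rho\kappa/m)M(w). \tag{2.11}$$

We have $\|zT-z\|_1\le2\rho$. Thus $R_0=v/\ell(v)$ is well defined and lies within $6\rho$ of both $|z|$ and $w$. It minimizes the convex function $H(\cdot|v)$ on $\Delta$. If exactly one of $R$ and $R_0$ belongs to $F$, the segment between them contains a point $R'$ with $\beta(R')=\omega(R')=0$. Hence

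$$e^{-H(R|v)}\le e^{-H(R'|v)}\le M(v). \tag{2.12}$$

If $R_0\notin F$, use (2.9) for types outside $F$ and (2.12) for types in $F$. This yields

$$|g_n[z]|\le\psi_n[v]\le e^{o(n)}M(v)^n.$$

If $R_0\in F$, write $\psi_n-\alpha_n=(1-\alpha_n)-(1-\psi_n)$. Use (2.9) in $F$ and (2.12) outside $F$, together with (1.4) and (2.8). This yields

$$|g_n[z]|\le|\ell(z)|^n+(1-\psi_n)[v]\le e^{-n\gamma}M(w)^n+(n+1)^mM(v)^n .$$

All estimates are uniform in $z$, so (2.11) completes the proof of (2.10).

*Step 4: the correction.* By Lemma 2.4 and (2.10), Lemma 2.3 applies to $e^{n\gamma'}g_n$ with weight $\omega^T$ and with $\gamma'/2$ in place of $\varepsilon$. We obtain $\delta_n$ with $\delta_n[P]=g_n[P]$ on $\mathscr P$ and $|\delta_n|\le Ae^{-n\gamma'/2}e^{-n\omega^T}$. By (2.5) and (2.9), for large $n$,

$$|\delta_n|\le\min\{T\psi_n,\ 1-T\psi_n\}.$$

Thus $\varphi_n=T\psi_n-\delta_n$ takes values in $[0,1]$, and $\varphi_n[P]=\alpha_n$ on $\mathscr P$. Finally, $1-\psi_n\le e^{-n\beta_+}$, so

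$$(1-\varphi_n)[Q]\le2(1-\psi_n)[QT]\le2(n+1)^mN_{\beta_+}(QT)^n .$$

The proposition follows from (2.7) and $N(Q)\le1$. □

We return to $\mathbb R^d$, with $r<\log2$. We discretize with a band-limited kernel, which preserves the algebraic relations implied by symmetry.

For $j\ge1$ let $\mathbb T_j=\mathbb R^d/j\mathbb Z^d$, $\nu=j^3$ and $\chi_k(x)=e^{2\pi\mathrm ik\cdot x/j}$. Below, $k$ ranges over $\{-\nu,\ldots,\nu\}^d$. The Fejér kernel

$$K(x)=j^{-d}\sum_k\hat K(k)\chi_k(x),\qquad\hat K(k)=\prod_{l=1}^d\Big(1-\frac{|k_l|}{\nu+1}\Big),$$

is an even probability density on $\mathbb T_j$. Let $\Lambda\subset\mathbb T_j$ be the grid of mesh $j/(2\nu+1)$, which has $m=(2\nu+1)^d$ points. Put $W(x,y)=j^dm^{-1}K(y-x)$ for $y\in\Lambda$. Orthogonality of characters gives

$$\sum_{y\in\Lambda}W(x,y)\chi_k(y)=\hat K(k)\chi_k(x). \tag{2.13}$$

In particular, $W$ is a Markov kernel from $\mathbb R^d$ to $\Lambda$. Given the sample, the expected output type is proportional to the Fejér kernel density estimator on $\Lambda$.

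We take $\mathscr P=\{PW:P\in\mathscr S\}$. For $z\in\mathbb C^\Lambda$ write $(z*K)(x)=\sum_yz_yK(x-y)$. By (2.13), the density $q_j=(QW)*K$ equals $Q*K*K$ on $\mathbb T_j$. Define

$$I_j(Q)=I_{\mathscr S_j}(r,q_j),$$

where $\mathscr S_j$ is the set of laws on $\mathbb T_j$ invariant under some reflection $x\mapsto c-x$. Translating $Q$ does not change $I_j(Q)$.

**Lemma 2.5** For this $\mathscr P$ there is an $N$ satisfying (A2) such that $N(QW)\le e^{-I_j(Q)}$ for every law $Q$ on $\mathbb R^d$.

**Proof** Define

$$B(w)=\max_{c\in\mathbb T_j}\int_{\mathbb T_j}\sqrt{(w*K)(x)\,(w*K)(c-x)}\,\mathrm dx .$$

By Hölder's inequality, $B$ is a gauge and $B\le\ell$. We first show that

$$|\ell(z)|\le B(|z|)\qquad(z\in V). \tag{2.14}$$

Put $\hat z(k)=\sum_yz_y\chi_k(y)$. Let $V_0$ be the cone of all $z$ for which there is a *complex* vector $c\in\mathbb C^d$ with

$$\hat z(k)=\chi_k(c)\hat z(-k)\qquad\text{for all }k.$$

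By (2.13), $\mathscr P\subset V_0$. Writing $\chi_k(c)=\zeta^k$ with $\zeta\in(\mathbb C\setminus\{0\})^d$ shows that $V_0$ is the projection of an algebraic variety. By Chevalley's theorem it is constructible, so its Euclidean and Zariski closures agree (Mumford, 1976, Chapter 2). Thus $V$ lies in the Euclidean closure of $V_0$, and it suffices to prove (2.14) on $V_0$.

Let $z\in V_0$ and write $c=c_0+\mathrm i\tau$ with $c_0,\tau\in\mathbb R^d$. The trigonometric polynomial $Z=z*K$ is entire and satisfies $Z(c-x)=Z(x)$. Hence $Z(x+\mathrm i\tau)=Z(c_0-x)$.

For real $x$, the function $s\mapsto Z(x+s\tau)$ is bounded and holomorphic on the strip $0\le\operatorname{Im}s\le1$. The three lines theorem, in the integral form of Hirschman (1952), gives

$$\log|Z(x+\mathrm i\tau/2)|\le\int_{\mathbb R}\frac{\log|Z(x+s\tau)|+\log|Z(c_0-x-s\tau)|}{2}\,\frac{\mathrm ds}{\cosh\pi s}.$$

The measure $\mathrm ds/\cosh\pi s$ has mass one. Exponentiate, apply Jensen's inequality, and integrate over $x\in\mathbb T_j$. We obtain

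$$|\ell(z)|=\Big|\int_{\mathbb T_j}Z(x+\mathrm i\tau/2)\,\mathrm dx\Big|\le\int_{\mathbb T_j}\sqrt{|Z(x)|\,|Z(c_0-x)|}\,\mathrm dx .$$

Since $|Z|\le|z|*K$, this proves (2.14).

The function $\exp\{-I_{\overline{\mathscr P}}(r,\cdot)\}$ is a gauge: it is $N_b$ for a function $b$ that vanishes on a compact set and is infinite elsewhere. Therefore

$$N=\max\{B,\ \exp\{-I_{\overline{\mathscr P}}(r,\cdot)\}\}$$

satisfies (A2). It remains to bound both terms at $QW$.

If $P\in\overline{\mathscr P}$, then $B(P)=1$ by (2.14). Equality in the Cauchy–Schwarz inequality gives $P*K\in\mathscr S_j$. Convolution decreases relative entropy, so $I_{\overline{\mathscr P}}(r,QW)\ge I_j(Q)$.

Now let $c$ attain $B(QW)$. The density $p(x)=\sqrt{q_j(x)q_j(c-x)}/B(QW)$ belongs to $\mathscr S_j$, and its symmetry gives $H(p|q_j)=-\log B(QW)$. Hence $-\log B(QW)\ge I_j(Q)$. □

**Lemma 2.6** For every $Q$, $\liminf_{j\to\infty}I_j(Q)\ge I_{\mathscr S}(r,Q)$. Moreover, $I_{\mathscr S}(r,Q)>0$ if $r<J(Q)$.

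**Proof** Identify $\mathbb T_j$ with $[-j/2,j/2)^d$. If $\xi$ has density $K$, then

$$8j^{-2}\,\mathsf E\xi_l^2\le\mathsf E(1-\cos(2\pi\xi_l/j))=(j^3+1)^{-1}.$$

It follows that $q_j\to Q$ weakly.

Suppose that, along a subsequence, $H(R_j|q_j)\to h<\infty$ and $H(R_j|P_j)\le r$, where $P_j$ is invariant under $x\mapsto c_j-x$. Let $R_j'$ be the image of $R_j$ under this reflection of the torus. As in (2.1),

$$H(R_j|(R_j+R_j')/2)\le r. \tag{2.15}$$

The entropy bound and the tightness of $(q_j)$ make $(R_j)$ tight. Passing to a subsequence, $R_j\to R$ weakly, and $H(R|Q)\le h$ by lower semicontinuity.

The sequence $(c_j)$ is bounded. Otherwise, along a subsequence, a ball with $R_j$-mass at least $1-\varepsilon$ for all $j$ would eventually have $R_j'$-mass at most $\varepsilon$. The left side of (2.15) would then tend to $\log2>r$.

We may thus assume $c_j\to2\theta$. Then $R_j'\to R^\theta$ weakly, and (2.15) gives $J_\theta(R)\le r$. Hence $h\ge I_{\mathscr S}(r,Q)$, which proves the first assertion.

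If $I_{\mathscr S}(r,Q)=0$, the same argument on $\mathbb R^d$, with $Q$ in place of $q_j$ and $h=0$, gives $R=Q$ and $J(Q)\le r$. □

**Proof of Theorem 1.1** Fix $j$. Apply Proposition 2.1 with the gauge of Lemma 2.5 and $\varepsilon=1/j$. Draw $u$ uniformly from $\mathbb T_j$, pass $X_1+u,\ldots,X_n+u$ independently through $W$, and apply the resulting test on $\Lambda$. Let $\varphi_{n,j}$ be the conditional probability of rejection given the sample.

This test is translation invariant. It is exact for $\mathscr S$, because $\mathscr S$ is closed under translations. Since $I_j$ is translation invariant, there is $n_j$, independent of $Q$, such that

$$\mathsf E_Q(1-\varphi_{n,j})\le(e^{-I_j(Q)}+1/j)^n\qquad(n\ge n_j).$$

Take $(n_j)$ strictly increasing. Put $\varphi_n=\varphi_{n,j}$ for $n_j\le n<n_{j+1}$, and $\varphi_n=\alpha_n$ for $n<n_1$. Lemma 2.6 gives the upper bound in (1.2). Lemma 2.1 gives the lower bound and the last assertion. □

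**Proof of Corollary 1.1** Enumerate the pairs $(k_l,r_l)$ with $k_l\in\mathbb N$ and $r_l\in\mathbb Q\cap(0,\log2)$. Let $\psi_l$ be the test on $k_l$ observations given by Theorem 1.1 for $\alpha_n=e^{-nr_l}$. Put

$$s_l=r_l\,\mathsf E_Q\psi_l-k_l^{-1}\log2 .$$

By Theorem 1.1 and Lemma 2.6, $\sup_ls_l\ge J(Q)$.

Consider the indices with $\max\{l,k_l\}\le\log n$. Estimate each $s_l$ from disjoint blocks of the first $\lfloor\sqrt n\rfloor$ observations, and select the index $l$ with the largest estimate. Split the remaining observations into as many blocks of length $k_l$ as possible, say $b$ blocks. Run $\psi_l$ independently on each block, and let $Y$ count the rejections.

Under any $P\in\mathscr S$, given $l$, the variable $Y$ is binomial with parameters $b$ and $e^{-k_lr_l}$. Its randomized upper-tail $p$-value $U_n$ is therefore exactly uniform. For the finitely many $n$ at which this procedure is undefined, use an independent uniform variable.

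We have $U_n\le2^be^{-k_lr_lY}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the errors of all the estimates tend to zero uniformly, almost surely under $Q$, and so does $Y/b-\mathsf E_Q\psi_l$. Since $bk_l/n\to1$,

$$\liminf_{n\to\infty}\big(-n^{-1}\log U_n\big)\ge\sup_ls_l\ge J(Q)\qquad\text{a.s.}$$

For any valid $p$-values, the upper limit is at most $\inf_{P\in\mathscr S}H(Q|P)=J(Q)$ almost surely (Raghavachari, 1970). □

**Proof of Theorem 1.2** By (2.2), an exact test for $\mathscr P$ is exact for $\overline{\mathscr P}$. Lemma 2.1 therefore gives the bound involving $I_{\overline{\mathscr P}}$. If $z\in V$ and $\ell(z)=1$, then (2.2) and Hölder's inequality give

$$1-\alpha_n\le(1-\varphi_n)[|z|]\le\big(\mathsf E_Q(1-\varphi_n)\big)^{1-1/p}\Big(\sum_i|z_i|^pQ_i^{1-p}\Big)^{n/p}.$$

Thus $\mathsf E_Q(1-\varphi_n)\ge(1-\bar\alpha)^{p/(p-1)}e^{-nD_p(z|Q)}$, and (1.3) follows.

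For attainment, let $\lambda$ be the minimum in (1.3) and put $b(R)=(\lambda-H(R|Q))_+$. Then $N_b\le\ell$ and $N_b(Q)\le e^{-\lambda}$. Also $b(R)=0$ whenever $H(R|P)\le r$ for some $P\in\overline{\mathscr P}$, so $N_b\ge\exp\{-I_{\overline{\mathscr P}}(r,\cdot)\}$.

It suffices to check (1.4) when $\ell(z)=1$. Let $R$ range over the probability vectors supported on the support of $z$. The function $H(R\,|\,|z|)+s(\lambda-H(R|Q))$ is continuous, convex in $R$ and affine in $s\in[0,1]$. By the minimax theorem,

$$-\log N_b(|z|)=\max_{0\le s\le1}\min_R\{H(R\,|\,|z|)+s(\lambda-H(R|Q))\}=\sup_{0<s<1}s\big(\lambda-D_{1/(1-s)}(z|Q)\big)\le0 .$$

So $N_b$ satisfies (A2). Apply Proposition 2.1 with $\varepsilon$ tending to zero sufficiently slowly, and use the constant test for small $n$. □

**Proof of Theorem 1.3** Sufficiency follows from Proposition 2.1 in the same way.

For necessity, put $N_0(w)=\limsup_n\big((1-\varphi_n)[w]\big)^{1/n}$. This function is monotone, homogeneous and at most $\ell$, and it satisfies (1.4) by (2.2). Each polynomial $(1-\varphi_n)[\cdot]$ has nonnegative coefficients, so $\log N_0(e^x)$ is convex. It is finite because $N_0=1$ on $\mathscr P$, and hence it is continuous.

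Define $N(w)=\inf_{t>0}N_0(w+t\mathbf 1)$. Then $N\ge N_0$, with equality on positive vectors. The function $N$ is upper semicontinuous, monotone and homogeneous, so it is continuous as in Lemma 2.2, and it is a gauge. Lemma 2.1, applied to $\overline{\mathscr P}$, gives $N\ge\exp\{-I_{\overline{\mathscr P}}(r,\cdot)\}$ on positive vectors, and monotonicity extends this to the boundary. Thus $N$ satisfies (A2), and $N\le e^{-\lambda}$ on $\Delta^\circ$. □
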